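# A Short Proof of Correctness for the Topological Fusion of Bayes Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm FUSE_DAGS of Matzkevich and Abramson fuses two finite directed acyclic graphs by reversing arcs in the second until it can be united with the first. Its authors' theorems state that it never creates a cycle and that it halts in $O(\max\{|V_1|,|\vec E_1|,|V_2|^3\})$ steps. This paper gives a simpler, self-contained proof for the same algorithm, with the same selection rules. Arcs are classified once, by a function that never changes. Acyclicity then follows from one set identity and two explicit orderings of the nodes, and termination from the fact that a reversed arc is never deleted. A short count gives the time bound in the unit-cost model, including the cost of maintaining topological values.

## 1 INTRODUCTION

Bayes nets built by different authors rarely agree on the directions of their arcs, so their union may contain cycles. Matzkevich and Abramson addressed this difficulty with FUSE_DAGS, which keeps one directed acyclic graph (DAG) intact and adapts the other to it by arc reversals [5]. Their first theorem asserts that neither the adapted graph nor the fused graph ever acquires a cycle. Their second asserts termination and a time bound that is cubic in the number of nodes of the adapted graph. The proofs rest on four lemmas and a claim, all stated without proof, which follow three sets of pending arcs while the topological values of the fused graph change.

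Related work has concentrated on a different procedure. Shachter showed how to reorder a network by interchanging adjacent nodes in a list [10]. Matzkevich and Abramson adopted that approach to derive minimal independence maps, and connected it to a version of FUSE_DAGS with an altered selection rule [6]. Peña found and corrected an error in their methods [8], and interchange continues to underlie work on fusion, such as that of Torrijos et al. [12]. Interchange gives a very short proof that *some* fusion exists. It does not prove the theorems of [5], because a run of FUSE_DAGS need not be an interchange sort (Section 4). We know of no proof of those theorems other than the original.

In this paper, we prove both theorems by a more direct route. We compare every arc with the *initial* topological values of the fused graph. Seen in this way, the algorithm's second loop only copies arcs from a graph that is already acyclic. Its selection rule, and the changing values on which the original argument relies, drop out of the proof of acyclicity and termination. There is also no need to examine a first cycle, or to show that the pending sets stay disjoint and that arcs never return to them.

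The present account is longer than the original at one point. The analysis in [5] allots linear time to updating topological values after a reversal. It counts the affected nodes, but not the arcs that must be read to recompute their values, and direct recomputation gives only a quartic bound. Lemma 2 supplies what is needed for the cubic bound.

## 2 REVERSAL AND ORDER

Arc reversal, due to Olmsted and Shachter, is the graphical form of Bayes' rule [7, 9]. Let $P_D(v)$ denote the set of parents of $v$ in $D$. To *reverse* an arc $(x,y)$, form

$$P=(P_D(x)\cup P_D(y))\setminus\{x\},$$

and give $y$ the parent set $P$ and $x$ the parent set $P\cup\{y\}$. No other parent set changes, and $(x,y)$ is the only arc deleted. We call the new arcs other than $(y,x)$ *inherited*. A reversal is *valid* if it leaves the graph acyclic.

Several familiar ideas appear below. The reason that the selected arc has no parallel path is the one step that we retain from the acyclicity proof in [5]. Shachter, Andersen and Poh [11] and Chickering [1] use similar extremal choices. Certifying acyclicity by a list of the nodes is the principle behind interchange [10], and moving a reachable set as a block is a standard way to repair such a list [4]. The time analysis uses Kahn's topological sort [3], together with the device of counting pairs of nodes joined by a path, which comes from incremental topological ordering (see [2]). Everything that we need from these sources is proved here.

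## 3 TOPOLOGICAL FUSION

### 3.1 PRELIMINARIES

Paths are directed and may have length zero. The *topological value* $\tau_D(v)$ of a node in a DAG $D$ is the length of a longest path ending at $v$.

- The inputs are finite DAGs $D_1=(V_1,\vec E_1)$ and $D_2=(V_2,\vec E_2)$, and $n=|V_2|$. The algorithm modifies $D_2$, whose final state is $D_2'=(V_2,\vec E_2')$. The fused graph $D^*=(V_1\cup V_2,\vec E^*)$ starts with $\vec E^*=\vec E_1$.

- The *level* $t(v)$ is the *initial* value of $\tau_{D^*}(v)$. An arc $(u,v)$ *rises*, *falls*, or is *flat* according as $t(u)<t(v)$, $t(u)>t(v)$, or $t(u)=t(v)$. Every arc of $D_1$ rises.

- The *height* $h(v)$ is the *current* value of $\tau_{D_2}(v)$, with $h(v)=0$ outside $V_2$.

- The *key* of $v$ is the pair $(t(v),h(v))$. Keys are compared lexicographically.

A path of rising arcs that ends at $v$ has length at most $t(v)$, and the initial $D^*$ contains one of exactly that length. Since $D^*$ never loses an arc,

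$$\tau_{D^*}(v)=t(v)\quad\text{whenever all paths of } D^* \text{ ending at } v \text{ use only rising arcs.}\tag{1}$$

### 3.2 INFORMAL STATEMENT

The first loop reverses falling arcs of $D_2$ until none remains. The second copies into $D^*$ whatever arcs of $D_2$ are still missing. Only falling arcs are ever deleted, so all other arcs are permanent, and only permanent arcs are copied. Thus $D^*$ inherits acyclicity from $D_2$. Each reversal also creates a new permanent arc, which limits the number of reversals.

### 3.3 THE ALGORITHM

To *file* an arc $(u,v)$ is to place it in $DIR$, $REV$, or $EQ$ according as $\tau_{D^*}(u)$ is less than, greater than, or equal to $\tau_{D^*}(v)$. The three sets start empty.

**algorithm FUSE_DAGS**

1. Set $\vec E^*\leftarrow\vec E_1$, and file the arcs of $\vec E_2\setminus\vec E_1$.
2. While $REV\neq\emptyset$:
   - Remove from $REV$ an arc $(x,y)$ with $h(y)$ least and, subject to that, $h(x)$ greatest.
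   - Add $(y,x)$ to $\vec E^*$.
   - Reverse $(x,y)$ in $D_2$, and file the inherited arcs.
3. While $DIR\cup EQ\neq\emptyset$:
   - Move all of $DIR$ to $\vec E^*$.
   - If $EQ\ne\emptyset$, select $(x,y)\in EQ$ with $\tau_{D^*}(x)$ greatest and, subject to that, $h(y)$ greatest. Move it to $\vec E^*$, and move the other arcs of $EQ$ that enter $y$ to $DIR$.

This is the algorithm of [5], with two tacit conventions made explicit: $x$ does not inherit itself as a parent, and nothing is selected from an empty $EQ$. Ties may be broken arbitrarily.

### 3.4 PROOF OF CORRECTNESS

**Lemma 1** *After step 1, and after each iteration of either loop, $REV$ is the set of falling arcs of $D_2$, and*

$$\vec E^*\cup DIR\cup EQ\;=\;\vec E_1\cup\{\text{arcs of } D_2 \text{ that do not fall}\}.\tag{2}$$

*Proof:*

Both assertions hold after step 1. Inductively, the first loop adds only rising arcs to $D^*$, so by (1) all filing is done according to $t$. An iteration deletes the falling arc $(x,y)$ from $D_2$ and $REV$, adds the rising arc $(y,x)$ to $D_2$ and $D^*$, and files every other new arc of $D_2$. This preserves both assertions. The second loop only moves arcs among the three sets on the left of (2). □

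**Theorem 1** *In every run of* **FUSE_DAGS**, *both $D_2$ and $D^*$ remain acyclic. In particular, every reversal is valid.*

*Proof:*

Suppose that $D_2$ is acyclic when $(x,y)$ is selected for reversal. Let $R$ be the set of nodes reachable from $x$, including $x$, and let $P$ be as in Section 2.

We first show that $P\cap R=\emptyset$. By acyclicity, no parent of $x$ is in $R$. Suppose that a parent $z\neq x$ of $y$ is in $R$. A path from $x$ to $z$ stays below height $h(y)$, so by the choice of $y$ none of its arcs falls. Hence $t(z)\ge t(x)>t(y)$. Then $(z,y)$ falls and $h(z)>h(x)$, contrary to the choice of $x$.

Now list $V_2$ in three blocks,

$$V_2\setminus R,\qquad y,\qquad R\setminus\{y\},$$

each in order of height before the reversal. After the reversal, the parents of $y$ lie in the first block and the parents of $x$ lie in the first two. Every arc into any other node is an old arc, so it increases the old height and does not leave $R$. All arcs therefore point forward in the list, and $D_2$ remains acyclic.

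By (2), every arc of $D^*$ either rises or is a flat arc of $D_2$. In the first case it increases $t$. In the second it preserves $t$ and increases $h$. Keys thus increase strictly along every arc of $D^*$, and $D^*$ is acyclic. □

It remains to consider termination and cost. The first loop needs heights, but only those of certain nodes. Call a path of $D_2$ *firm* if none of its arcs falls, except possibly the last. Call a node *ready* if every path ending at it is firm, and *blocked* if a falling arc enters it. Thus a node is ready exactly when none of its proper ancestors is blocked. In particular, a blocked node of least height is ready, and so are all of its ancestors.

**Lemma 2** *There are at most $\binom n2$ reversals. Moreover, let $m_i$ be the number of ready nodes reachable from the tail of the $i$th reversed arc, just before its reversal. Then $\sum_i m_i\le 3\binom n2$.*

*Proof:*

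Reversing $(x,y)$ puts the rising arc $(y,x)$ into $D_2$. That arc was absent, by acyclicity, and it is never deleted. This proves the first assertion.

Let $\Phi$ be the number of ordered pairs $(u,w)$ of distinct nodes with a firm path from $u$ to $w$. By acyclicity, $0\le\Phi\le\binom n2$. Consider the $i$th reversal, of the arc $(x,y)$.

*Only the pair $(x,y)$ can be lost.* A firm path that uses the arc $(x,y)$ ends with it. If that path has a preceding arc $(z,x)$, its last two arcs can be replaced by $(z,y)$.

*At least $m_i-1$ pairs are gained.* Let $w\neq y$ be ready and reachable from $x$. Since $y$ is blocked, there was no path from $y$ to $w$. A path from $x$ to $w$ is firm and avoids $y$, so it survives. Prefixing it with $(y,x)$ gives a firm path from $y$ to $w$.

Thus $\Phi$ grows by at least $m_i-2$. Summing over at most $\binom n2$ reversals proves the second assertion. □

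Steps are counted in the usual unit-cost model, with the inputs given as adjacency lists over a common numbering of $V_1\cup V_2$.

**Theorem 2** *Every run of* **FUSE_DAGS** *on finite DAGs terminates with $\vec E^*=\vec E_1\cup\vec E_2'$, so that $D^*$ contains both $D_1$ and $D_2'$. The algorithm, including both selection rules, can be implemented in $O(\max\{|V_1|,|\vec E_1|,|V_2|^3\})$ steps.*

*Proof:*

The first loop halts by Lemma 2, and it leaves no falling arc in $D_2$. The second has at most $n+1$ iterations, because each selection clears $EQ$ of all arcs entering one node. At the end, (2) reads $\vec E^*=\vec E_1\cup\vec E_2'$.

*Cost of step 1.* A topological sort computes $t$. Store $\vec E_2$, the three pending sets, and the part of $\vec E^*$ within $V_2$ as $n\times n$ tables. All of this takes $O(|V_1|+|\vec E_1|+n^2)$ steps. A reversal, with its filing, then takes $O(n)$ steps.

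*Cost of step 2.* We label ready nodes only. A label records the node's height and, if the node is blocked, a highest tail of a falling arc into it. Every node also keeps a flag showing whether it is blocked, and a count of its parents that are blocked or unlabeled. Changing one node's label or parent set takes $O(n)$ steps, including the updates to flags and counts. Initially no node is labeled. Each iteration proceeds as follows.

- While some unlabeled node has count zero, label it. Its parents are labeled and unblocked, so it is ready, and its label can be computed from theirs. Finding and labeling it takes $O(n)$ steps. When this process stops, every ready node is labeled, since an unlabeled ready node of least height would have count zero.
- Select $(x,y)$ by scanning the labels in $O(n)$ steps. This is possible because all blocked nodes of least height, and their parents, are ready.
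- Erase the labels of the $m_i$ ready nodes reachable from $x$. Ancestors of ready nodes are ready, so a search from $x$ through labeled nodes finds them all in $O(nm_i)$ steps.
- Reverse $(x,y)$. No path into a node that is still labeled meets $x$ or $y$, so that node stays ready and its label stays correct.

By Lemma 2, there are $O(n^2)$ iterations and erasures, and hence $O(n^2)$ labelings. The total cost is $O(n^3)$.

*Cost of step 3.* Heights and keys are now fixed, and can be computed in $O(n^2)$ steps. We claim that the rule amounts to selecting an arc of $EQ$ whose head has greatest key. Suppose that this was so for all earlier selections, and let $(u,v)\in EQ$. Every head selected so far has a key at least that of $v$, and hence greater than that of $u$. Since keys increase along arcs of $D^*$, no such head lies on a path ending at $u$. But every flat arc of $D^*$ enters such a head. By (1), then, $\tau_{D^*}(u)=t(u)=t(v)$, and the rule ranks $(u,v)$ by the key of $v$, as claimed.

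No value of $\tau_{D^*}$ therefore needs to be recomputed. Each of the at most $n+1$ iterations can scan the tables in $O(n^2)$ steps, and the stated bound follows. □

## 4 AN EXAMPLE

Let $D_1$ consist of the path $a\to b\to c\to d\to e$ and an isolated node $f$. The levels of $a,\dots,e$ are $0,\dots,4$, and $t(f)=0$. On the same nodes, let

$$\vec E_2=\{(d,a),(d,b),(d,c),(e,c),(a,b),(b,c),(a,e),(a,f)\}.$$

The first four arcs fall, the next three rise, and the last is flat. The first loop meets no ties, and runs as follows.

| Iteration | Heights of $a,b,c,d,e$ beforehand | Arc reversed | $P$ | Inherited arcs |
|---|---|---|---|---|
| 1 | 1, 2, 3, 0, 2 | $(d,a)$ | $\emptyset$ | none |
| 2 | 0, 2, 3, 1, 1 | $(d,b)$ | $\{a\}$ | none |
| 3 | 0, 1, 3, 2, 1 | $(d,c)$ | $\{a,b,e\}$ | $(a,c),(e,d)$ |
| 4 | 0, 1, 2, 3, 1 | $(e,c)$ | $\{a,b\}$ | $(b,e)$ |
| 5 | 0, 1, 2, 4, 3 | $(e,d)$ | $\{a,b,c\}$ | none |

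In iteration 3, for instance, $R=\{c,d\}$, and the list in the proof of Theorem 1 is $a,b,e,f\mid c\mid d$. The second loop copies $(a,e)$, $(a,c)$, $(b,e)$, and finally $(a,f)$. The last of these changes $\tau_{D^*}(f)$, but it changes no key.

This run also separates FUSE_DAGS from interchange sorting, which swaps only adjacent nodes that are out of target order. Because of the path $d\to a\to e$, node $d$ precedes $e$ in every initial list for $D_2$. It also precedes $e$ in every target order compatible with $D_1$. An interchange sort would never swap these two nodes, and so could never create the arc $(e,d)$. FUSE_DAGS creates it in iteration 3.

## 5 SUMMARY

The correctness of topological fusion is easiest to see when levels are held fixed. The adapted graph stays acyclic because each reversal comes with a three-block ordering of its nodes. The fused graph stays acyclic because its arcs increase the pair (level, height). Each reversal creates a permanent arc, so there are at most $\binom n2$ reversals, and a count of firm paths shows that selecting all of them takes cubic time. These observations establish both theorems of [5] for the original algorithm.
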